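\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}} (restated)\textbf{.}\itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\ev}{\mathbf{e}}

\title{Per-Item Markups for Two-Sided Markets with Correlated Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When values are correlated across items, item pricing approximates revenue only against restricted benchmarks such as the buy-many revenue. Even this guarantee is lost once items have production costs. We show that a logarithmic guarantee returns, now against the first best, if the objective is gains from trade and a fair coin decides which side of the market sets the prices. We assume that costs are additive and private, and that types are finitely supported and independent across agents. Each agent's values or costs for the $m$ items may be arbitrarily correlated.

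In our mechanism one side posts offers and the other side trades on VCG terms. It never runs a deficit, and every Bayes--Nash equilibrium obtains an $\Omega(1/\log m)$ fraction of the first-best gains from trade. This holds for any number of sellers and XOS buyers, and for one seller with any number of subadditive buyers. With one seller and one unit-demand buyer, the mechanism is take-it-or-leave-it item pricing. Our bound is tight already in that case, even if the proposer may offer any menu of lotteries. The same instance limits every dominant-strategy, ex-post individually rational mechanism without expected deficit to an $O(1/\log m)$ fraction, whereas Bayesian mechanisms are known to obtain one half. For one seller and one buyer with an arbitrary monotone valuation, the tight fraction for posted bundle prices is $\Theta(1/m)$.
\end{abstract}

\section{Introduction}

Correlation across items is a basic obstacle to simple mechanism design. Even with a constant number of items, lotteries can earn unboundedly more revenue than item prices \cite{BCKW,HN}. The buy-many framework avoids this obstacle by weakening the benchmark: if the buyer may purchase from a menu repeatedly, then item pricing is within $O(\log m)$ of the best menu, where $m$ is the number of items \cite{BCKW,CTT}.

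Chawla, Rezvan, Teng and Tzamos \cite{CRTT} carried this guarantee over to many unit-demand or additive buyers. Their proof passes through a seller who pays to produce each item, and for that seller the guarantee fails. They show that the buy-many profit can be $\Omega(m)$ times the item pricing profit, and they recover a logarithmic bound by doubling the costs charged to the benchmark \cite[Theorems 3.2 and 3.3]{CRTT}. The failure is in fact complete, as a short reduction in the appendix shows.

\begin{proposition}\label{prop:infinite}
For one unit-demand buyer and a constant number of items with publicly known production costs, the ratio of the optimal buy-many profit to the optimal item pricing profit is unbounded.
\end{proposition}

We ask what per-item prices can still guarantee when items are costly to supply and values are arbitrarily correlated. We allow the costs to be private and correlated as well. Although item prices cannot approximate the profit of a given side, they do approximate the entire surplus once each side has a chance to set them. No buy-many restriction is needed.

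\subsection*{Letting either side set the prices}

Our benchmark is the \emph{first-best gains from trade} $\FB$, the expected maximum of total value minus total cost. It bounds the gains from trade of every mechanism. Private information generally puts it out of reach \cite{MS}. For a single item, however, Deng, Mao, Sivan and Wang \cite{DMSW} showed that a take-it-or-leave-it offer by a randomly chosen party obtains a constant fraction of it.

We study the following extension, which we call the \emph{random-side mechanism}. A fair coin selects one side of the market to be the proposers. A proposing seller posts a price for each item she owns. A proposing buyer posts what she is willing to pay, in the form of a valuation less a markup on each item. For a unit-demand buyer this is a list of item prices, at most one of which will be accepted. The agents on the other side report their types, and the allocation maximizes the declared gains. Proposers trade at their posted terms and the other side trades on VCG terms. With one agent on each side, the responder simply picks her favorite trade at the posted prices.

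\subsection*{Approximating the first best by per-item markups}

In all our results on gains from trade, costs are additive and types are finitely supported and independent across agents. No bound depends on the size of the supports or on the number of agents.

\begin{theorem}\label{thm:main}
Suppose that the buyers are XOS, or that there is one seller and the buyers are subadditive. The random-side mechanism never runs a deficit. When responders report truthfully, which is a dominant strategy, every Bayes--Nash equilibrium among the proposers has expected gains from trade $\Omega(\FB/\log m)$.
\end{theorem}

The proof also applies when proposers are restricted to suitable finite sets of bids, where equilibria always exist. This gives a Bayesian incentive compatible, interim individually rational mechanism with the same guarantees. For posted prices with a unit-demand buyer and arbitrary correlation, the best earlier approximation we know of is the factor $O(m)$ obtained by applying \cite{DMSW} to the best single item.

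The logarithm is necessary, and richer menus do not remove it.

\begin{theorem}\label{thm:lower}
For all large $m$ there is a market with $m$ items, one unit-demand buyer, one seller and $\FB>0$ in which each of the following is $O(\FB/\log m)$:
\begin{enumerate}
\item[(a)] the expected profit that either party can earn by offering a menu of lotteries;
\item[(b)] the expected gains from trade when either party offers a menu that maximizes her profit within any class of menus that includes the per-item markups;
\item[(c)] the expected gains from trade of any mechanism that is dominant-strategy incentive compatible and ex-post individually rational for both parties and has no expected deficit.
\end{enumerate}
\end{theorem}

When items are independent, a random choice between the seller-optimal and buyer-optimal mechanisms is a constant approximation \cite{RTZ}. Part (b) shows that this fails under correlation. Bergemann, Cai, Wang, Wu and Xu \cite{BCWWX} proved that some budget-balanced, interim individually rational Bayesian mechanism obtains $\FB/2$ in a class of correlated markets that includes this instance. Part (c) therefore gives an unbounded separation between Bayesian and dominant-strategy mechanisms for trade between two parties.

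Complements make the loss exponentially larger.

\begin{theorem}\label{thm:general}
Consider one seller and one buyer with an arbitrary monotone valuation. A randomly chosen party can earn expected profit $\Omega(\FB/m)$ by posting bundle prices. For all large $m$ there is such a market with $\FB>0$ in which the three quantities of Theorem~\ref{thm:lower} are $O(\FB/m)$.
\end{theorem}

\subsection*{Our techniques}

We first consider one buyer and one seller. Let $\Pi_B$ and $\Pi_S$ be the best expected profits that the buyer and the seller, respectively, can earn with per-item markups.

\begin{theorem}\label{thm:bilateral}
For one subadditive buyer and one seller, $\FB\le O(\log m)\,(\Pi_B+\Pi_S)$.
\end{theorem}

The starting point is the random scaling of prices from \cite{BBM,CTT}, in the form used by \cite{CRTT}, where only the markup over cost is scaled. Scaling captures surplus within a polynomial range of sizes at a logarithmic loss. In the buy-many setting, the benchmark menu tells the seller which range to use. Here there is no such menu, and the surplus can vary over arbitrarily many scales. Our key lemma says that two ranges per item suffice, one computed by the buyer and one by the seller. Its proof uses the quantile shift of \cite{DMSW,Fei}, with a shift of order $m$ in place of a constant. The surplus missed on each item is then so small that we can add it up over all items, whatever their correlation.

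\textbf{From two parties to many.} To prove Theorem~\ref{thm:main}, we let each agent predict the size of her best trade from her own type. Trades of roughly the predicted size are captured by uniform markups. A trade that surprises both partners faces little competition with constant probability, so the bilateral argument applies to it. This is a type-dependent version of the core--tail decomposition \cite{LY}. A smoothness argument in the style of \cite{ST} turns the deviations into a bound for every equilibrium.

\textbf{Hiding the size of the surplus.} For Theorem~\ref{thm:lower}, each party is interested in a random product of lines over a finite field. Conditioned on the two products meeting, the surplus is spread over $\Omega(\log m)$ scales from the viewpoint of both parties. Pairs with more surplus have more items in common, which prevents screening by lotteries.

We prove Theorem~\ref{thm:bilateral} in Section~\ref{sec:bilateral}, Theorem~\ref{thm:main} in Section~\ref{sec:many}, and Theorems~\ref{thm:lower} and~\ref{thm:general} in Section~\ref{sec:lower}.

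\subsection*{Further related work}

Randomizing between the two sides goes back to Brustle, Cai, Wu and Zhao \cite{BCWZ}. With one seller, the half of our mechanism in which buyers propose is a menu auction \cite{BW}. For single-dimensional agents, generalized random-offerer mechanisms obtain a constant fraction of the first best in matching markets \cite{BRTW}, and the tight constant is $1/e$ \cite{BWZ}. The optimal Bayesian mechanism obtains one half \cite{LQRW,BLWZ}.

Cai, Goldner, Ma and Zhao \cite{CGMZ} gave polylogarithmic approximations to the second best for a constrained-additive buyer with independent item values. Rubinstein, Tan and Zhou \cite{RTZ} obtain $\FB/44$ for an XOS buyer and an additive seller, again with independent items. The closest work that allows correlation is \cite{BCWWX}, which treats additive values and costs under a downward-closed feasibility constraint. Its ratio is better than ours where both apply, but it is proved by duality and does not characterize the mechanism. Our results determine the guarantee of posted offers, and they cover XOS and subadditive buyers.

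On the revenue side, \cite{CCDHKR} extends \cite{CRTT} to subadditive buyers with a factor $O(\log^2 m)$. Simple mechanisms for profit with production costs are studied in \cite{MSL,CZ} under independent item values.

\section{Definitions}\label{sec:defs}

There are $m$ items, partitioned among the sellers. Seller $k$ owns the set $J_k$ and has a private cost $c_j\ge0$ for each $j\in J_k$. Buyer $i$ has a private monotone valuation $v_i$ with $v_i(\emptyset)=0$. Types are independent across agents and have finite support. Utilities are quasilinear.

An allocation $A=(A_i)$ gives disjoint sets to the buyers. For a vector $t$ we write $t(S)=\sum_{j\in S}t_j$ and $t(A)=t(\bigcup_iA_i)$. Let
\[
\GFT(A)=\sum_i v_i(A_i)-c(A),\qquad \OPT=\max_A\GFT(A),\qquad \FB=\E[\OPT].
\]

\paragraph{Valuations.} Write $v_{ij}=v_i(\{j\})$. A valuation is \emph{unit-demand} if $v_i(S)=\max_{j\in S}v_{ij}$, \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{subadditive} if $v_i(S\cup T)\le v_i(S)+v_i(T)$. Each class is contained in the next. We let $g_{ij}=(v_{ij}-c_j)^+$. For subadditive buyers, removing item $j$ from buyer $i$ reduces the gains from trade by at most $g_{ij}$.

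\paragraph{Markups and Menus.} A \emph{markup} is a vector $t\in[0,\infty]^m$. A seller who uses $t$ posts the prices $c_j+t_j$ on her items. A buyer who uses $t$ offers $v_i(S)-t(S)$ for each set $S$. In both cases the agent earns $t(S)$ if she trades $S$, and an infinite markup withdraws an item. A \emph{menu of lotteries} is a collection of options, each consisting of a distribution over sets of items and a payment. The responder picks a best option or declines. A proposer's menu may depend on her type.

\paragraph{The Random-Side Mechanism.} A fair coin publicly makes one side the \emph{proposers} and the other the \emph{responders}. Responders report types. A proposing seller posts prices in $[0,\infty]$. A proposing buyer posts an offer $v'(\cdot)-t(\cdot)$, where $t$ is a markup and $v'$ is any valuation in the buyers' class.

Let $\beta_i$ denote the bid of buyer $i$ and $p_j$ the bid for item $j$, whether posted or reported. The mechanism picks an allocation that maximizes the \emph{declared gains} $\sum_i\beta_i(A_i)-p(A)$, with any fixed tie-breaking rule. Let $W\ge0$ be the maximum, and let $W^{-a}$ be the maximum when agent $a$ and any items she owns are removed. Proposers pay or receive their bids for what they trade. The transfer of a responder $a$ is set so that her utility under her reported type is $W-W^{-a}$.

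These are VCG transfers, so truthful reporting is dominant and ex-post individually rational for responders. We assume it from now on. Given a Bayes--Nash equilibrium for each outcome of the coin, let $\GFT_B$ and $\GFT_S$ be the expected gains from trade when buyers and sellers propose, respectively.

\paragraph{Surplus after Markups.} A \emph{trade of buyer $i$} is an allocation in which only $i$ receives items. A \emph{trade of seller $k$} allocates only items of $J_k$. For an agent $a$, and for a buyer $i$ and seller $k$, define
\[
G_a(t)=\max_{\text{trades $A$ of $a$}}\big(\GFT(A)-t(A)\big),\qquad
G_{ik}(t)=\max_{S\subseteq J_k}\big(v_i(S)-c(S)-t(S)\big).
\]
Sections~\ref{sec:bilateral} and~\ref{sec:many} assume subadditive buyers and use the parameters
\[
\kappa=32m,\qquad L=\lceil 3\log_2\kappa\rceil,\qquad \eta=2^{-L}\le\kappa^{-3}.
\]

\section{Relating Posted Profits to the First Best}\label{sec:bilateral}

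With one buyer and one seller, $\Pi_B$ and $\Pi_S$ are the suprema of the proposer's expected profit over markups that depend on her type. The responder may break ties by any fixed rule.

\begin{restated}{thm:bilateral}
For one subadditive buyer and one seller, $\FB\le 2L(\Pi_B+\Pi_S)$.
\end{restated}

The proof has two ingredients, which we state for any number of agents. The first is the scaling argument of \cite{BBM,CTT,CRTT}. Fix the type of a proposer $a$ and the bids of everyone else, and let $W_a(t)$ be the maximum declared gains when $a$ uses the markup $t$.

\begin{lemma}\label{lem:scale}
Let $h$ be a markup. If $a$ uses $2^{-r}h$ for a uniformly random $r\in\{1,\dots,L\}$, then her expected utility is at least $(W_a(\eta h)-W_a(h))/L$, and this quantity is nonnegative.
\end{lemma}

\begin{proof}
Suppose that $a$ trades the set $S$ under the markup $t$. The same allocation is available under $2t$, so $W_a(2t)\ge W_a(t)-t(S)$. Her utility $t(S)$ is therefore at least $W_a(t)-W_a(2t)\ge0$. Summing over $t=2^{-r}h$ gives the claim.
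\end{proof}

The second ingredient supplies the markups $b$ and $s$ that the two sides will scale. We move from the zero markup to the infinite one along the sequence $0,\eta b,b,\eta s,s,\infty$. Scaling by the buyer accounts for the surplus lost from $\eta b$ to $b$, and scaling by the seller accounts for the surplus lost from $\eta s$ to $s$. The lemma shows that the other three steps lose little.

\begin{lemma}\label{lem:windows}
There are markups $b^i$ and $s$, each taking finitely many values, such that $b^i$ depends only on $v_i$ and $s_j$ depends only on $c_j$ and a private coin of the owner of $j$. There are also nonnegative random variables $e_j,f_j$ with $\E[e_j]\le 2\FB/\kappa^2$ and $\E[f_j]\le\FB/\kappa$ such that, in every realization and for all $i$ and $k$,
\begin{align}
G_{ik}(0)&\le \big[G_{ik}(\eta b^i)-G_{ik}(b^i)\big]+G_{ik}(\eta s)+e(J_k),\label{eq:win1}\\
G_k(s)&\le f(J_k).\label{eq:win2}
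\end{align}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:bilateral}}

With one buyer $i$ and one seller $k$, the functions $W_i,W_k,G_k,G_{ik}$ all coincide. Call this function $G$. Lemma~\ref{lem:windows} gives
\[
\OPT=G(0)\le\big[G(\eta b^i)-G(b^i)\big]+\big[G(\eta s)-G(s)\big]+e([m])+f([m]).
\]
By Lemma~\ref{lem:scale}, the two brackets have expectations at most $L\Pi_B$ and $L\Pi_S$. The last two terms have total expectation at most $(2m/\kappa^2+m/\kappa)\FB\le\FB/2$. \qed

\subsection{Proof of Lemma~\ref{lem:windows}}

For $u\in(0,1]$ let $Q_j(u)=\min\{z:\Pr[c_j\le z]\ge u\}$, and let $F_j(z)=\Pr[c_j<z]$. Then $Q_j$ is nondecreasing and
\begin{equation}\label{eq:quantile}
Q_j(u)<z\quad\Longleftrightarrow\quad u\le F_j(z).
\end{equation}
The owner of $j$ draws $u_j$ uniformly from $\{u:Q_j(u)=c_j\}$. Thus $u_j$ is uniform on $(0,1]$ and independent of the valuations. We will not use the joint distribution of the $u_j$. Define
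\[
s_j=\begin{cases}Q_j(\kappa u_j)-c_j&\text{if }\kappa u_j\le1,\\ \infty&\text{otherwise,}\end{cases}
\qquad
b^i_j=\begin{cases}v_{ij}-Q_j\big(F_j(v_{ij})/\kappa\big)&\text{if }F_j(v_{ij})>0,\\ 0&\text{otherwise.}\end{cases}
\]
Both are nonnegative and take finitely many values. With $\bar v_j=\max_iv_{ij}$, put
\[
e_j=2\eta\,\big(\bar v_j-Q_j(u_j/\kappa)\big)^+,\qquad f_j=(\bar v_j-c_j-s_j)^+.
\]
Let $\Gamma_j=\E\int_0^1(\bar v_j-Q_j(u))^+du$. This is the first best when only item $j$ is traded, so $\Gamma_j\le\FB$. Changing variables gives
\[
\E[f_j]=\frac{\Gamma_j}{\kappa},\qquad
\E[e_j]=2\eta\kappa\,\E\int_0^{1/\kappa}(\bar v_j-Q_j(u))^+du\le\frac{2\Gamma_j}{\kappa^2}.
\]
Inequality \eqref{eq:win2} follows from subadditivity, because each allocated item $j$ contributes at most $f_j$ to $G_k(s)$.

For \eqref{eq:win1}, we first claim that any two markups $t,t'$ satisfy
\begin{equation}\label{eq:lip}
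G_{ik}(t)-G_{ik}(t')\le\sum_{j\in J_k}\big(\min\{t'_j,g_{ij}\}-t_j\big)^+.
\end{equation}
Take a set attaining $G_{ik}(t)$. Remove each of its items with $t'_j>g_{ij}$, which loses at most $g_{ij}-t_j$. On each remaining item, change the markup to $t'_j$, which loses $t'_j-t_j$. The result is at most $G_{ik}(t')$, proving the claim. We apply it twice.

\emph{From $0$ to $\eta b^i$.} The $j$th term is $\min\{\eta b^i_j,g_{ij}\}$, which vanishes unless $c_j<v_{ij}$. In that case $u_j\le F_j(v_{ij})$ by \eqref{eq:quantile}, so $b^i_j\le\bar v_j-Q_j(u_j/\kappa)$. The term is at most $e_j/2$.

\emph{From $b^i$ to $\eta s$.} The $j$th term vanishes unless $g_{ij}>b^i_j$. In that case $F_j(v_{ij})>0$ and $Q_j(u_j)<Q_j(F_j(v_{ij})/\kappa)$. Hence $\kappa u_j<F_j(v_{ij})\le1$, and \eqref{eq:quantile} gives $Q_j(\kappa u_j)<v_{ij}$. So $s_j<g_{ij}$, and the term is at most $\eta g_{ij}\le e_j/2$.

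Adding the two bounds proves \eqref{eq:win1}. \qed

\section{Approximation for Many Buyers and Sellers}\label{sec:many}

\begin{restated}{thm:main}
Suppose that the buyers are XOS, or that there is one seller and the buyers are subadditive. The random-side mechanism never runs a deficit, and in every equilibrium
\[
\tfrac12(\GFT_B+\GFT_S)\ge\frac{\FB}{24L}.
\]
\end{restated}

Competition creates two difficulties. Other agents may take the partners that a deviating proposer needs. Also, the sum of bilateral first bests over all pairs can far exceed $\FB$, so we cannot apply Theorem~\ref{thm:bilateral} pair by pair. The next two lemmas handle the first difficulty, and a decomposition of $\OPT$ handles the second.

\begin{lemma}\label{lem:shares}
Suppose that the buyers' class is XOS or unit-demand, and fix the bids. There is $w\in\mathbb{R}_{\ge0}^m$ with $w([m])=W$ such that deleting any set $R$ of items from the chosen allocation leaves declared gains of at least $W-w(R)$.
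\end{lemma}

\begin{proof}
Let $(S_i)$ be the chosen allocation. Each bid $\beta_i$ is a maximum of additive functions, whose coefficients may be negative or $-\infty$. Let $\alpha^i$ be one that attains $\beta_i(S_i)$. Put $w_j=\alpha^i_j-p_j$ for $j\in S_i$, and $w_j=0$ for unsold items. Then $w([m])=W$, and the deletion bound follows from $\beta_i(S_i\setminus R)\ge\alpha^i(S_i\setminus R)$. Taking $R=\{j\}$ and using the optimality of $(S_i)$ shows that $w_j\ge0$.
\end{proof}

A \emph{plan} consists of a set $X$ of proposers and a trade $A^a$ of each $a\in X$, such that no item is allocated in two of these trades and no buyer receives items in two of them.

\begin{lemma}\label{lem:plan}
Fix a proposing side $\sigma\in\{B,S\}$ and an equilibrium. Give each proposer $a$ a markup $h^a$ that depends only on her type and private coins. Choose a plan as an arbitrary function of all types and coins. If the buyers are XOS, or if $|X|\le1$ always, then
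\[
\E\sum_{a\in X}\Big[\GFT(A^a)-\eta h^a(A^a)-G_a(h^a)\Big]\le L\cdot\GFT_\sigma.
\]
\end{lemma}

\begin{proof}
Fix all types, coins and equilibrium bids. Let $(S_i)$ be the chosen allocation and $W$ its declared gains. We first have
\begin{equation}\label{eq:upper}
W_a(h^a)\le W+G_a(h^a).
\end{equation}
Indeed, any allocation splits into a trade of $a$ and an allocation not involving $a$, and the latter has declared gains at most $W$. When $a$ is a seller, this step uses the subadditivity of the buyers' valuations.

Next we claim that
\begin{equation}\label{eq:lowerW}
\sum_{a\in X}\big(W_a(\eta h^a)-W\big)\ge\sum_{a\in X}\big(\GFT(A^a)-\eta h^a(A^a)\big)-2W.
\end{equation}
For $|X|\le1$ this holds because $A^a$ is itself an allocation. For XOS buyers, define a set $R_a$ as follows. If $a$ is a buyer, $R_a$ consists of $S_a$ and the items of $A^a$. If $a$ is a seller, it consists of $J_a$ and the sets $S_i$ of all buyers served in $A^a$. Deleting $R_a$ from $(S_i)$ and then adding $A^a$ gives an allocation, so Lemma~\ref{lem:shares} implies
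\[
W_a(\eta h^a)\ge W-w(R_a)+\GFT(A^a)-\eta h^a(A^a).
\]
Each item lies in at most two of the sets $R_a$. Summing proves \eqref{eq:lowerW}.

Let $U$ be the proposers' total expected equilibrium utility. Each proposer can deviate as in Lemma~\ref{lem:scale}, so $LU\ge\E\sum_a[W_a(\eta h^a)-W_a(h^a)]$. Every summand is nonnegative in every realization, so we may keep only those with $a\in X$. By \eqref{eq:upper} and \eqref{eq:lowerW}, the left side of the lemma is at most $LU+2\E[W]$. Finally, $\GFT_\sigma=U+\E[W]$ and $L\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Budget.} The mechanism retains $W-\sum_a(W-W^{-a})$, where $a$ ranges over responders. If buyers respond, then $W-W^{-i}\le v_i(S_i)-p(S_i)$, and these bounds sum to $W$. If sellers respond to XOS bids, then $W-W^{-k}\le w(J_k)$ by Lemma~\ref{lem:shares}. A sole responding seller has $W^{-k}=0$. There is no deficit in any of these cases.

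\medskip\noindent
\emph{Predictions.} Let $Z_{ik}=\max_{j\in J_k}g_{ij}$. Put $Z_i=\max_kZ_{ik}$ for a buyer, $Z_k=\max_iZ_{ik}$ for a seller, and $Z=\max_{i,k}Z_{ik}\le\OPT$. For each agent $a$, let $\tau_a$ be a median of $Z_a$ conditioned on her own type. There is one exception: if there is only one seller, set $\tau_i=0$ for every buyer. Define the events
\[
\mathcal E_{ik}=\{Z_{ik'}\le\tau_i\text{ for all }k'\ne k\},\qquad
\mathcal F_{ik}=\{Z_{i'k}\le\tau_k\text{ for all }i'\ne i\}.
\]
Given the types of $i$ and $k$, the first event depends only on the other sellers and the second only on the other buyers. They are therefore conditionally independent, and each has conditional probability at least $1/2$. We also have
\begin{equation}\label{eq:tau}
\E[\max_i\tau_i]\le2\FB,\qquad \E[\max_k\tau_k]\le2\FB.
\end{equation}
To see the first bound, condition on all valuations and take the buyer $i$ with the largest $\tau_i$. With probability at least $1/2$ over the costs, $\OPT\ge Z_i\ge\tau_i$. The second bound is symmetric.

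\medskip\noindent
\emph{Decomposition.} Call buyer $i$ \emph{informed} if $Z_i\le\kappa^2\tau_i$, and seller $k$ \emph{informed} if $Z_k\le\kappa\tau_k$. Call a pair $(i,k)$ \emph{notable} if $Z_{ik}>\kappa\tau_i$, and \emph{rare} if in addition $Z_{ik}>\tau_k$. Let $(O_i)$ be an optimal allocation. Let $N_k$ be the largest gains from a trade of seller $k$ that serves only buyers $i$ with $(i,k)$ notable. Define
\[
T_1=\sum_{i\text{ informed}}\big(v_i(O_i)-c(O_i)\big),\qquad
T_2=\sum_{k\text{ informed}}N_k,\qquad
T_3=\sum_{(i,k)\text{ rare}}G_{ik}(0).
\]
If buyer $i$ is uninformed and $(i,k)$ is not notable, then $Z_{ik}\le\kappa\tau_i\le Z/\kappa$. Remove all items traded by such pairs, and split the remaining bundles of uninformed buyers by seller. Subadditivity gives $\OPT\le T_1+\sum_kN_k+mZ/\kappa$.

If seller $k$ is uninformed and $(i,k)$ is notable but not rare, then $Z_{ik}\le\tau_k\le Z/\kappa$. For such a seller, $N_k\le\sum_{i:(i,k)\text{ rare}}G_{ik}(0)+|J_k|Z/\kappa$. Writing $\epsilon=m/\kappa=1/32$, we obtain
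\begin{equation}\label{eq:decomp}
\FB\le\E[T_1]+\E[T_2]+\E[T_3]+2\epsilon\FB.
\end{equation}

\medskip\noindent
\emph{Informed buyers.} With one seller, an informed buyer has $Z_i=0$, so $T_1\le0$. Otherwise the buyers are XOS. Give buyer $i$ the markup $h^i$ equal to $\kappa^2\tau_i$ on every item. Let the plan consist of the informed buyers and their sets $O_i$. For these buyers $G_i(h^i)=0$. Lemma~\ref{lem:plan} and \eqref{eq:tau} give
\begin{equation}\label{eq:T1}
\E[T_1]\le L\,\GFT_B+\eta\kappa^2m\cdot2\FB\le L\,\GFT_B+2\epsilon\FB.
\end{equation}
This bound also covers the one-seller case, since equilibrium gains are nonnegative.

\medskip\noindent
\emph{Informed sellers.} Give seller $k$ the markup $h^k$ equal to $\kappa\tau_k$ on every item, so that $G_k(h^k)=0$ when she is informed. For each informed $k$, choose a trade attaining $N_k$ as a function of her type and the valuations. By optimality, each buyer contributes nonnegative gains to it. Keep only the buyers $i$ for which $\mathcal E_{ik}$ holds. Over the other sellers' types, this keeps at least half of $N_k$ in expectation.

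A buyer kept by $k$ has $Z_{ik}>\tau_i\ge Z_{ik'}$ for all $k'\ne k$, so no other seller keeps her. The pruned trades therefore form a plan. Lemma~\ref{lem:plan} gives $\frac12\E[T_2]\le L\,\GFT_S+\eta\kappa m\cdot2\FB$, and so
\begin{equation}\label{eq:T2}
\E[T_2]\le2L\,\GFT_S+\epsilon\FB.
\end{equation}

\medskip\noindent
\emph{Rare pairs.} Let $\mathcal P$ be the set of rare pairs for which both $\mathcal E_{ik}$ and $\mathcal F_{ik}$ hold. No agent belongs to two such pairs. The types of $i$ and $k$ determine both $G_{ik}(0)$ and whether $(i,k)$ is rare, so
\[
\E[T_3]\le4\,\E\sum_{(i,k)\in\mathcal P}G_{ik}(0).
\]
We bound the right side using \eqref{eq:win1}. With one seller we have $|\mathcal P|\le1$, so Lemma~\ref{lem:plan} applies below in both cases of the theorem.

First let the buyers use the markups $b^i$. For each $(i,k)\in\mathcal P$, the plan gives $i$ a set attaining $G_{ik}(\eta b^i)$. By $\mathcal E_{ik}$ and subadditivity,
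\[
G_i(b^i)\le G_{ik}(b^i)+m\tau_i\le G_{ik}(b^i)+\epsilon Z_{ik}.
\]
Since $\mathcal P$ is a matching, $\sum_{\mathcal P}Z_{ik}\le\OPT$. Lemma~\ref{lem:plan} yields
\[
\E\sum_{\mathcal P}\big[G_{ik}(\eta b^i)-G_{ik}(b^i)\big]\le L\,\GFT_B+\epsilon\FB.
\]
Next let the sellers use the markup $s$. For each $(i,k)\in\mathcal P$, the plan has $k$ sell to $i$ a set attaining $G_{ik}(\eta s)$. Lemma~\ref{lem:plan} and \eqref{eq:win2} yield
\[
\E\sum_{\mathcal P}G_{ik}(\eta s)\le L\,\GFT_S+\E[f([m])]\le L\,\GFT_S+\epsilon\FB.
\]
The error terms of \eqref{eq:win1} sum to at most $e([m])$, whose expectation is at most $2\epsilon\FB/\kappa$. Hence
\begin{equation}\label{eq:T3}
\E[T_3]\le4L(\GFT_B+\GFT_S)+9\epsilon\FB.
\end{equation}

Substituting \eqref{eq:T1}--\eqref{eq:T3} into \eqref{eq:decomp} gives $\FB\le6L(\GFT_B+\GFT_S)+14\epsilon\FB$. Since $14\epsilon<1/2$, the theorem follows.
\end{proof}

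\paragraph{A truthful implementation.} Over all types of a given proposer, the proof uses only finitely many deviating bids. Restrict her to this finite set. The resulting game has a mixed Bayes--Nash equilibrium, and the proof applies to it unchanged. The direct mechanism that plays this equilibrium on behalf of the proposers is Bayesian incentive compatible and never runs a deficit. It is interim individually rational because every type has an available markup, and markups never give negative utility.

\section{A Matching Lower Bound}\label{sec:lower}

We now prove Theorems~\ref{thm:lower} and~\ref{thm:general}. Each party will have a label, which determines her value or cost, and a set of items she is willing to trade. When the labels differ by the $\ell$th unit vector $\ev_\ell$, the sets meet with probability $5^{-\ell}$ and the surplus is of order $5^\ell$. Labels that differ in several coordinates must almost never lead to trade. The following lemma lets us arrange this for $K$ levels with only $2^{O(K)}$ items.

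\begin{lemma}\label{lem:forms}
Let $K\ge2$ and $d=97K$. There are linear forms $\phi_1,\dots,\phi_d:\mathbb Z^K\to\F_5$ such that
\begin{enumerate}
\item[(i)] $\phi_r(\ev_\ell)=0$ if and only if $r\le\ell$;
\item[(ii)] at least $9K$ of the forms vanish on each $z\in\{-1,0,1\}^{K-1}\times\{0,1,2\}$ that has two or more nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\le K$ let $\phi_r(z)=\sum_{\ell<r}z_\ell$. Give the other $96K$ forms independent, uniformly random nonzero coefficients. Then (i) holds.

Fix $z$ as in (ii) and one random form. The sum of all its nonzero terms but the last is nonzero with probability at least $3/4$. The last term then cancels this sum with probability $1/4$. So at least $18K$ of the random forms vanish on $z$ in expectation. By the Chernoff bound, fewer than $9K$ vanish with probability at most $\exp(-18K/8)<3^{-K}$. A union bound over $z$ finishes the proof.
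\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The market.} The items are the points of $(\F_5^2)^d$, so there are $25^{97K}$ of them. For other values of $m$, take the largest possible $K$ and add items that always have value $0$ and cost $2H$, with $H$ as below. Thus $K=\Theta(\log m)$.

The buyer has a uniform label $x\in\{0,1\}^K$, and the seller has a uniform label $y\in\{0,1\}^{K-1}\times\{-1,0\}$. Each label has probability $\mu=2^{-K}$. An agent with label $z$ draws, independently for each $r\le d$, one of the five lines of slope $\phi_r(z)$ in $\F_5^2$, uniformly at random. Her \emph{box} is the product of these lines. For a fixed label, the possible boxes partition $(\F_5^2)^d$.

Put $\Delta_\ell=5^\ell$ for $\ell<K$, $\Delta_K=5^{K+1}$ and $H=5^{K+4}$. For a label $z$ let
\[
\nu(z)=H+\sum_{\ell}\Delta_\ell z_\ell\in[0.98H,\,1.02H].
\]
The unit-demand buyer values each item in her box at $\nu(x)$ and all other items at $0$. The seller's cost is $\nu(y)$ for each item in her box and $2H$ for all other items.

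A single item in both boxes has gains $\nu(x)-\nu(y)$. Every other set $S$ satisfies
\begin{equation}\label{eq:bad}
\GFT(S)\le-0.4H|S|.
\end{equation}
Indeed, any other singleton has gains at most $-0.98H$, and a set with $|S|\ge2$ has gains at most $1.02H-0.98H|S|$. Therefore
\begin{equation}\label{eq:opt}
\OPT=(\nu(x)-\nu(y))^+\text{ if the boxes meet, and }\OPT=0\text{ otherwise.}
\end{equation}

\paragraph{The first best.} Two lines of different slopes meet in one point, and two random lines of the same slope coincide with probability $1/5$. Given the labels, the boxes thus meet with probability $5^{-n}$, where $n$ is the number of forms that vanish on $x-y$. For $x-y=\ev_\ell$ this probability is $5^{-\ell}$. For each $\ell<K$ we have $\Pr[x-y=\ev_\ell]=\mu/4$, so
\[
\FB\ge(K-1)\mu/4.
\]
It remains to show that the quantities in (a), (b) and (c) are $O(\mu)$.

Fix the type of the proposer, who may be either party. By Lemma~\ref{lem:forms}(ii), opponents for which $x-y$ has two or more nonzero entries contribute at most $\delta=5^{-9K}\cdot0.04H$ to the expectation of $\OPT$. Note that $(K+1)\delta\le\mu$.

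Suppose that the last entry of the proposer's label is nonzero. Then the only other possible differences are $\ev_K$ and $2\ev_K$. The expectation of $\OPT$ is at most $5\mu+10\mu+\delta\le16\mu$, and this bounds both her profit and the gains from trade. Assume from now on that the last entry is zero.

\paragraph{Chains of opponents.} Let $I$ be the set of \emph{levels} $\ell$ for which some opposing label gives $x-y=\ev_\ell$. It contains $K$. Apart from the contribution $\delta$, only opponents at these levels whose boxes meet the proposer's can have positive surplus.

For an item $j$ in the proposer's box, let $o_\ell(j)$ be the opposing type at level $\ell$ whose box contains $j$. An opponent is at level $\ell$ and meets the proposer's box with probability $\mu5^{-\ell}$. Conditioned on this event, she is distributed as $o_\ell(j)$ for a uniformly random $j$ in the proposer's box. To see this, note that for $r\le\ell$ the two lines coincide. For $r>\ell$, the five points of the proposer's line lie on the five different lines of the opponent's slope.

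Fix $j$. The items common to the proposer and $o_\ell(j)$ are those in the proposer's box that agree with $j$ in all coordinates $r>\ell$. These sets increase with $\ell$. Write $\GFT_\ell(S)$ for the gains from trading $S$ with $o_\ell(j)$. We claim that for $\ell<\ell'$ in $I$ and every $S$,
\begin{equation}\label{eq:dom}
\GFT_{\ell'}(S)\ge\frac{\Delta_{\ell'}}{\Delta_\ell}\,\GFT_\ell(S).
\end{equation}
If $S$ is a single common item at level $\ell$, then equality holds. Otherwise \eqref{eq:dom} follows from \eqref{eq:bad}, since $\Delta_{\ell'}/\Delta_\ell\ge5$ and $\GFT_{\ell'}(S)\ge-2H|S|$.

\paragraph{Menus on a chain.} Fix any menu of lotteries and consider the option chosen by $o_\ell(j)$. Let $5^\ell P_\ell$ be the proposer's profit and $5^\ell U_\ell\ge0$ the responder's utility. Put $Y_\ell=P_\ell+U_\ell$, so that the expected gains are $5^\ell Y_\ell$. The proposer's profit from an option does not depend on who chooses it. Since $o_{\ell'}(j)$ could choose the option of $o_\ell(j)$, inequality \eqref{eq:dom} gives
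\[
U_{\ell'}\ge Y_\ell-5^{\ell-\ell'}P_\ell\quad(\ell<\ell'<K),
\qquad
U_K\ge5Y_\ell-5^{\ell-K}P_\ell\quad(\ell<K).
\]
Because $P_\ell\le Y_\ell$ and $U_K\ge0$, the second inequality implies $Y_\ell\le U_K/4$ for all $\ell<K$.

When $P_\ell\ge0$, the first inequality implies $U_{\ell'}\ge U_\ell+\frac45P_\ell$. Telescope this over the levels below $K$ that have $P_\ell\ge0$. If $\ell^*$ is the last of them, their $P_\ell$ sum to at most $\frac54Y_{\ell^*}\le\frac5{16}U_K$. Hence $\sum_{\ell<K}P_\ell\le U_K/2$, which is also true if there are no such levels. Finally, $Y_K\le5$ by \eqref{eq:opt}. We conclude that
\[
\sum_{\ell\in I}P_\ell\le5-\frac{U_K}{2},\qquad \sum_{\ell\in I}Y_\ell\le5+\frac{KU_K}{4}.
\]
Let $\bar U\ge0$ be the average of $U_K$ over $j$. Taking expectations over the opponent gives
\begin{equation}\label{eq:final}
\text{profit}\le\mu\Big(5-\frac{\bar U}{2}\Big)+\delta,\qquad
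\text{gains from trade}\le\mu\Big(5+\frac{K\bar U}{4}\Big)+\delta.
\end{equation}

\paragraph{The three bounds.} Every type of either party thus earns at most $16\mu$ from every menu. This proves (a).

For (b), a uniform markup $t<\Delta_K$ is accepted by every opponent at level $K$ whose box meets the proposer's. It earns at least $\mu5^{-K}t$, which tends to $5\mu$ as $t\to\Delta_K$. A profit-maximizing menu therefore earns at least $5\mu$. By \eqref{eq:final} it has $\mu\bar U\le2\delta$, and its gains from trade are at most $5\mu+(K/2+1)\delta\le6\mu$.

For (c), it is enough that incentive compatibility and individual rationality hold in expectation over the mechanism's own coins. Once one party's type is fixed, the other party faces a menu of lotteries. Applying (a) in both directions gives
\[
\E[\text{buyer's payment}-\text{cost}]\le16\mu,\qquad
\E[\text{value}-\text{seller's receipt}]\le16\mu.
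\]
The expected payment is at least the expected receipt. Adding the two inequalities bounds the expected gains from trade by $32\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

For the guarantee, regard each nonempty bundle $S$ as one item of a unit-demand market, with value $v(S)$ and cost $c(S)$. This preserves $\FB$. Apply Theorem~\ref{thm:bilateral} to these $2^m-1$ items, breaking ties so that at most one is traded. The resulting markups are bundle prices in the original market, and the loss is $O(m)$.

For the lower bound, keep the labels and lines from above. The items are now the $25d$ points of $d$ disjoint copies of $\F_5^2$ and one \emph{base item}. Padding as before, we have $K=\Theta(m)$. The base item costs $\nu(y)$, points on the seller's lines cost $H$, and all other items cost $2H$. Call a set \emph{complete} if it contains the base item and meets every plane. The buyer values a complete set at $\nu(x)$ plus $H$ for each of her lines that it meets. She values other sets at $0$. This valuation is monotone.

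Padding items subtract the same amount at every level, so we may ignore them in checking \eqref{eq:opt} and \eqref{eq:dom}. A complete set with $n_r$ points in plane $r$ has gains
\[
\nu(x)-\nu(y)-H\sum_r\lambda_r.
\]
Here $\lambda_r=0$ if its part in plane $r$ is a single point on both lines, and otherwise $\max\{1,n_r-1\}\le\lambda_r\le2n_r$. Since $|\nu(x)-\nu(y)|<H$, this gives \eqref{eq:opt}.

Along a chain, the intersection of the two lines in each plane increases with the level. Passing to a higher level therefore multiplies each $\lambda_r$ by at most $4$, which gives \eqref{eq:dom} for complete sets. An incomplete set has value zero, and its cost at most doubles, so \eqref{eq:dom} holds for it as well. The rest of the preceding proof uses only \eqref{eq:opt} and \eqref{eq:dom}, with a markup on the base item in place of the uniform markup. \qed

\section{Discussion}

\textbf{Sequential Item Pricing.} In the setting of \cite{CRTT}, with one seller and many unit-demand buyers, the seller's half of the mechanism can be made sequential. Assume that buyers break ties as the seller directs. For a sole seller $W_k=G_k$, so the proof of Theorem~\ref{thm:main} works with $\GFT_S$ replaced by her best profit from markups. Given her costs and markups, VCG presents each buyer with item prices that depend only on the other buyers. After subtracting the costs, these are ex-ante feasible random item pricings for the values $g_{ij}$. By \cite[Theorem 1.3]{CRTT}, some sequential item pricing earns at least half of their revenue. Letting the seller choose her best sequential item pricing therefore preserves the $O(\log m)$ guarantee.

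\medskip\noindent
\textbf{Obstacles to Further Extensions.} We do not cover subadditive buyers who face several sellers. Lemma~\ref{lem:shares} fails for them, and we use it both for budget balance and to bound the effect of competition. We also do not know whether Theorem~\ref{thm:lower}(c) is tight, since in our mechanism only the responders have dominant strategies. Finally, we make no claim that the allocations or the equilibria can be computed in polynomial time.

\begin{thebibliography}{99}

\bibitem{BRTW} M.~Babaioff, A.~Rubinstein, X.~Tan, and K.~Wang. Approximating gains-from-trade in matching markets. 2026.

\bibitem{BBM} M.-F.~Balcan, A.~Blum, and Y.~Mansour. Item pricing for revenue maximization. In \emph{EC}, 2008.

\bibitem{BLWZ} X.~Bei, B.~Li, W.~Wu, and S.~Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.

\bibitem{BWZ} X.~Bei, W.~Wu, and S.~Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997, 2026.

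\bibitem{BCWWX} D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, and R.~Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.

\bibitem{BW} B.~D.~Bernheim and M.~D.~Whinston. Menu auctions, resource allocation, and economic influence. \emph{Quarterly Journal of Economics}, 101(1):1--31, 1986.

\bibitem{BCKW} P.~Briest, S.~Chawla, R.~Kleinberg, and S.~M.~Weinberg. Pricing lotteries. \emph{Journal of Economic Theory}, 156:144--174, 2015.

\bibitem{BCWZ} J.~Brustle, Y.~Cai, F.~Wu, and M.~Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. In \emph{EC}, 2017.

\bibitem{CGMZ} Y.~Cai, K.~Goldner, S.~Ma, and M.~Zhao. On multi-dimensional gains from trade maximization. In \emph{SODA}, 2021.

\bibitem{CZ} Y.~Cai and M.~Zhao. Simple mechanisms for profit maximization in multi-item auctions. In \emph{EC}, 2019.

\bibitem{CCDHKR} S.~Chawla, D.~Christou, T.~Dang, Z.~Huang, G.~Kehne, and R.~Rezvan. A multi-dimensional online contention resolution scheme for revenue maximization. In \emph{SODA}, 2025.

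\bibitem{CRTT} S.~Chawla, R.~Rezvan, Y.~Teng, and C.~Tzamos. Buy-many mechanisms for many unit-demand buyers. arXiv:2204.01962, 2022.

\bibitem{CTT} S.~Chawla, Y.~Teng, and C.~Tzamos. Buy-many mechanisms are not much better than item pricing. In \emph{EC}, 2019.

\bibitem{DMSW} Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang. Approximately efficient bilateral trade. In \emph{STOC}, 2022.

\bibitem{Fei} Y.~Fei. Improved approximation to first-best gains-from-trade. In \emph{WINE}, 2022.

\bibitem{HN} S.~Hart and N.~Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183:991--1029, 2019.

\bibitem{LY} X.~Li and A.~C.-C.~Yao. On revenue maximization for selling multiple independently distributed items. \emph{PNAS}, 110(28):11232--11237, 2013.

\bibitem{LQRW} Z.~Liu, Y.~Qin, Z.~Ren, and Z.~Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.

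\bibitem{MSL} W.~Ma and D.~Simchi-Levi. Reaping the benefits of bundling under high production costs. In \emph{AISTATS}, 2021.

\bibitem{MS} R.~B.~Myerson and M.~A.~Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29(2):265--281, 1983.

\bibitem{RTZ} A.~Rubinstein, X.~Tan, and Z.~Zhou. Preprint, 2026. Result as described in \cite{BWZ}, where it is cited as [RTZ26].

\bibitem{ST} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:infinite}}

In a buy-many mechanism, the buyer may adaptively purchase any sequence of options from a menu. She pays for all of them and receives the union of the outcomes. Profit is payment minus production cost, and ties are broken in the seller's favor.

We use the following result of \cite{BCKW}. There is a constant $m_0$ such that, for every $R$, some finitely supported distribution of unit-demand values $w$ on $m_0$ items admits a menu of lotteries that earns more than $R$ times the best item pricing revenue, when the buyer purchases once. Each lottery allocates at most one item and has a nonnegative price.

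Let $C$ exceed every value in this distribution. Add an item $0$ with $w_0=0$. Give every item the cost $C$ and the value $v_j=C+w_j$. In each lottery, assign the unallocated probability to item $0$ and raise the price by $C$. Every option now gives the same utility as before, and its profit equals its original price. After one purchase the buyer holds an item worth at least $C$. Further purchases add less than $C$ in value and cost at least $C$, so she never makes them. The buy-many profit is thus at least the original lottery revenue.

Now consider any item pricing. Raising all prices below $C$ to $C$ does not reduce the profit: a type that bought an item priced at $C$ or more can keep her choice, and no sale makes a loss any longer. So assume that the prices are $C+t_j$ with $t_j\ge0$. Item $0$ then yields no profit. Sales of the other items yield at most the revenue of the prices $t$ from a buyer with values $w$. The ratio of the two profits therefore exceeds $R$. \qed

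\end{document}
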